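\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{microtype,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\I}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MAP}{\mathrm{MAP}}

\title{Data Source Selection for Finite-Horizon Bayesian Learning:\\ A Tight Trade-off between Cost and Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of choosing, in advance, a cheapest set of data sources such that a Bayesian learner meets prescribed error bounds after $k$ observations from each chosen source. Existing guarantees for this task concern long horizons or submodular surrogates of the error. We treat the finite-horizon error itself, for arbitrary likelihoods, priors, costs and horizons. First, we show that with $m$ states of the world it is NP-hard to come within a factor $c\,\epsilon^{-1}\ln m$ of the optimal cost, for an absolute constant $c>0$, even if every error bound may be exceeded by a factor $1+\epsilon$. We then give a randomized polynomial-time algorithm that meets the relaxed bounds at $O(\epsilon^{-1}\log(m/\epsilon))$ times the optimal cost. The ratio does not depend on the horizon, the noise or the number of sources. It acquires a triple-logarithmic term only when an error bound or a prior probability is doubly exponentially small in $m$. For the classical problem of selecting independent measurements to achieve a given Bayes error probability, the same algorithm has ratio $O(\epsilon^{-2}\log(m/\epsilon))$, which is optimal up to a constant for fixed $\epsilon$. Finally, the method extends to sources correlated through a latent variable and to squared-error and metric losses, whereas arbitrary losses admit no polylogarithmic approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
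\end{abstract}

\section{Introduction}
A Bayesian learner infers an unknown state of the world from sensors, experiments or medical tests, and each of these data sources has a price. Often the sources must be bought before any data are seen. The designer then wants the cheapest collection that makes the learner accurate enough. Ye, Mitra and Sundaram \cite{YMS} formalized this as the Bayesian Learning Data Source Selection (BLDS) problem. They measure accuracy by the belief reached after infinitely many observations. In that limit a source either distinguishes two states or does not, and the problem becomes a case of submodular set covering \cite{Wolsey}.

In applications, the learner has to act after finitely many observations. The strength of a source then matters. A very weak source may be optimal in the limit and useless at the deadline, while many weak sources together may be better than one strong source. The error also loses its diminishing returns, and it is hard even to compute. In this paper, we determine how well the finite-horizon problem can be approximated.

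\subsection{Related Work}
The closest work is \cite{YMS}, whose observation model and error metric we use. Bhargav, Ghasemi and Sundaram \cite{BGS} added misclassification penalties to this framework; see also \cite{BSG}. Their selection objective still depends only on which states are observationally equivalent. Their finite-sample guarantee applies once the horizon exceeds a threshold determined by the likelihood ratios and divergences of the sources.

With a single observation per source, our problem is measurement selection for a naive Bayes model. It has long been known that the individually best measurements need not form the best subset \cite{Cover}. The Bayes error has been minimized by branch and bound \cite{FGY}, and the complexity of exactly optimizing the value of information is studied in \cite{KG09}. Approximation guarantees are known for submodular objectives, such as mutual information \cite{KG05} and the area under the ROC curve for two classes \cite{CEFMY}. These do not yield an error within a factor $1+\epsilon$ of a given target. We know of no earlier polylogarithmic cost guarantee with that property for general likelihoods.

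Another line of work selects noisy tests sequentially \cite{GKR,CHK,GJL,JNNR}. Its output is an adaptive policy, which does not provide a cheap fixed set of sources.

Several of our tools are known. Keeping the large coordinates of a fractional solution, sampling the others, and writing valid inequalities for the residual problem is the knapsack-cover method \cite{CFLP,KY}, which has been applied to multiple submodular constraints \cite{CIQVZ}. Our outer loop is iterative reweighting in the style of \cite{Clarkson,BG}. Chernoff coefficients \cite{Chernoff} with a suitably tuned exponent characterize binary testing under skewed priors \cite{PJL,KPJ}, and Lemma~\ref{lem:cells}(a) is a variant of the one-shot bound in \cite{KPJ}. For two product distributions, the Bayes error is \#P-hard to compute but has an approximation scheme \cite{BGMMPV}. Our estimator for many states combines dynamic programming, as in \cite{Dyer}, with the sampling method of \cite{KLM}.

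\subsection{Contributions}
First, we formulate the Finite-Horizon BLDS (FH-BLDS) problem and prove that it is harder to approximate than its steady-state counterpart (Theorem~\ref{thm:hard}). If the error bounds must hold exactly, no polylogarithmic ratio is possible unless $\mathrm{P}=\mathrm{NP}$. If they may be exceeded by a factor $1+\epsilon$, the ratio is still $\Omega(\epsilon^{-1}\log m)$.

Next, we give an algorithm that matches this lower bound (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). It also handles the error probability of the maximum a posteriori (MAP) decision, and any number of simultaneous constraints on squared-error or metric Bayes risks.

The main new ingredient is a family of linear inequalities satisfied by every set of small Bayes risk (Lemma~\ref{lem:cut}), which takes the place of submodularity. The idea is as follows. Round a fractional selection $x$ at random. Pairs of states that $x$ separates appreciably are then almost never confused. If the error is still too large, it comes from pairs that $x$ barely separates. We show that every feasible set must separate those pairs on a suitable weighted average, and this is a linear inequality that $x$ violates.

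\subsection{Notation and Terminology}
We write $[n]=\{1,\dots,n\}$, $\log$ for the logarithm to base $2$, and $\ln$ for the natural logarithm. For $v\in\mathbb{R}^n$ and $T\subseteq[n]$, let $v(T)=\sum_{i\in T}v_i$. The inner product and the entrywise product of vectors are $v\cdot x$ and $p\circ q$. The unit vector in coordinate $a$ is $\one_a$. A sum over $\{a,b\}$ ranges over unordered pairs of distinct states. All constants hidden in $O(\cdot)$ are absolute.

\section{The Finite-Horizon Data Source Selection Problem}\label{sec:problem}
Let $\Theta$ be a set of $m\ge2$ states with prior $\mu_0$. Source $i\in[n]$ has a cost $h_i>0$. At each time step, it emits a signal from a set $\Omega_i$ with law $\ell_i(\cdot|\theta)$, where $\theta$ is the true state. We use the model of \cite{YMS}.

\begin{assumption}\label{ass:model}
The sets $\Omega_i$ are finite, and all values $\mu_0(\theta)$ and $\ell_i(s|\theta)$ are positive. Given the state, the signals are independent across sources and time steps.
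\end{assumption}

Fix a horizon $k\ge1$. An \emph{outcome} $y$ of $\I\subseteq[n]$ lists the first $k$ signals of every source in $\I$; the empty set has one outcome. Let $P^{\I}_\theta(y)$ be the probability of $y$ in state $\theta$, and let $P^{\I}(y)=(P^{\I}_\theta(y))_{\theta\in\Theta}$. Bayes' rule gives the belief $\mu_k^{\I}\propto\mu_0\circ P^{\I}(y)$. We define the errors
\begin{align}
e^k_\theta(\I)&=\E\Big[\tfrac12\|\mu_k^{\I}-\one_\theta\|_1\,\Big|\,\theta\Big]=\E\big[1-\mu_k^{\I}(\theta)\,\big|\,\theta\big],\label{eq:err}\\
e^k_{\MAP}(\I)&=\E\Big[1-\max_{\theta}\mu_k^{\I}(\theta)\Big].\label{eq:map}
\end{align}
By \cite[Lemma 1]{YMS} and bounded convergence, $e^k_\theta(\I)$ tends to the steady-state error of the BLDS problem as $k\to\infty$.

Both errors are Bayes risks, up to scaling. The quantity $\mu_0(\theta)e^k_\theta(\I)$ is the least mean squared error in estimating the indicator of $\theta$, and $e^k_{\MAP}(\I)$ is the least probability of naming a wrong state. In particular, adding a source increases neither.

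\begin{problem}[FH-BLDS]\label{prob:main}
Given $\mu_0$, the likelihoods, the costs, the horizon $k$, and bounds $R_\theta\in(0,1]$, solve
\[
\min_{\I\subseteq[n]}h(\I)\quad\text{s.t.}\quad e^k_\theta(\I)\le R_\theta\ \ \forall\theta\in\Theta .
\]
In the \emph{MAP version}, the only constraint is $e^k_{\MAP}(\I)\le R$, where $R\in(0,1]$.
\end{problem}

The data are rational numbers written in binary, except that $k$ is written in unary. We assume that $[n]$ is feasible, and let $\I^*$ be an optimal solution. A set is \emph{$\epsilon$-feasible} if it satisfies all constraints after their right-hand sides are multiplied by $1+\epsilon$. An \emph{$(\epsilon,\varrho)$-approximation} is an $\epsilon$-feasible set of cost at most $\varrho\,h(\I^*)$.

Our lower bounds use three known results. In the first two, the input is a 3SAT formula and the reduction runs in polynomial time.
\begin{itemize}
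\item[(H1)] \cite{RS,DSt} There are constants $c_0,c_1>0$ and a reduction that maps a formula of length $s$ to a set cover instance with at most $s^{c_1}$ elements and a number $\kappa\ge1$. The smallest cover has size at most $\kappa$ if the formula is satisfiable, and more than $c_0\kappa\ln s$ otherwise.
\item[(H2)] \cite{DGKR} For each fixed $t\ge4$, there is a reduction that outputs a $t$-uniform hypergraph and a number $\tau\ge1$. The smallest vertex cover has size at most $\tau$ if the formula is satisfiable, and more than $(t-2)\tau$ otherwise.
\item[(H3)] \cite{DSa} For each fixed $\xi\in(0,1)$, it is NP-hard to approximate within $2^{(\log s)^{1-\xi}}$ the least number of true variables that satisfy a monotone AND--OR--AND formula of size $s$.
\end{itemize}

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ such that the following are NP-hard to find, even when $k=1$, all costs are $1$, and the prior is uniform:

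\noindent(a) an $(\epsilon,c\,\epsilon^{-1}\ln m)$-approximation for FH-BLDS, for each fixed $\epsilon\in(0,1]$;

\noindent(b) a $(0,2^{(\log m)^{1-\xi}})$-approximation for FH-BLDS, for each fixed $\xi\in(0,1)$;

\noindent(c) a $(1,c\ln m)$-approximation for the MAP version.
\end{theorem}

\begin{proof}
We describe instances with some zero likelihoods and then perturb them. To \emph{perturb by $\zeta$} means to replace each signal, independently with probability $\zeta/(mn)$, by a uniform one. This enforces Assumption~\ref{ass:model}. It changes any Bayes risk with losses in $[0,1]$ by at most $\zeta/m$, and hence changes \eqref{eq:err} and \eqref{eq:map} by at most $\zeta$. Error bounds that we do not specify equal $1$.

\emph{Set cover.} Given sets $C_1,\dots,C_n$, create one state for each element and one further state $\theta_0$. Source $i$ outputs the name of the state if it lies in $C_i$, and outputs $0$ otherwise. For a cover, all errors vanish. For any other set, both $e^1_{\theta_0}$ and $e^1_{\MAP}$ are at least $1/m$. Perturb by $\zeta=1/(4m)$ and take $R_{\theta_0}=R=\zeta$. Then the feasible sets and the $1$-feasible sets are exactly the covers. With (H1), this proves (c), and also (a) for $\epsilon>1/8$.

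\emph{Encoding a formula.} Consider a monotone formula
\[
F=\bigwedge_{g}\ \bigvee_{j\in[t]}\ \bigwedge_{u\in U_{g,j}}\ \bigvee_{i\in X_u}x_i .
\]
Create a state $\theta_g$ for each $g$, and three identical states of type $(g,j,u)$ for each $g$, $j$ and $u\in U_{g,j}$. For each variable $x_i$, a source $i$ outputs $1$ in the states of type $(g,j,u)$ with $i\in X_u$, and outputs $0$ elsewhere. An extra source $0$ outputs $(g,j)$ in the states of type $(g,j,u)$. In state $\theta_g$, it outputs $(g,j)$ with $j$ uniform in $[t]$.

Suppose $0\in\I$, and set $x_i$ to true exactly when $i\in\I$. In state $\theta_g$, the learner sees some $(g,j)$ and otherwise only zeros. If the $j$th term of clause $g$ is true, then no other state is consistent with this outcome. If that term is false, then at least three other states give the outcome likelihood $1$, while $\theta_g$ gives it likelihood $1/t$. Hence
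\[
e^1_{\theta_g}(\I)\le1-\frac1t\ \text{ if clause $g$ is true},\qquad e^1_{\theta_g}(\I)\ge1-\frac1{3t}\ \text{ if it is false}.
\]
By monotonicity, the second bound also holds when $0\notin\I$. Perturb by $0.05/t$ and let $R_{\theta_g}=1-0.95/t$. A satisfying assignment together with source $0$ is then feasible. For $\epsilon\le1/(2t)$ we have $(1+\epsilon)R_{\theta_g}\le1-0.45/t$, whereas a false clause gives an error above $1-0.39/t$. So every $\epsilon$-feasible set satisfies $F$.

Part (b) follows from (H3). We take the sets $X_u$ to be singletons and repeat terms so that all clauses have the same number of them. The number of states is polynomial in the size of $F$, and source $0$ changes the optimum by a factor of at most $2$. Both effects are absorbed by applying (H3) with $\xi/2$.

\emph{Part (a) for $\epsilon\le1/8$.} Let $t=\lfloor1/(2\epsilon)\rfloor\ge4$. Given a 3SAT formula, apply (H2) to obtain a hypergraph with edge set $E$. Pad the formula to a length $s\ge\max\{|E|,3t+1\}$ and apply (H1). Give each vertex of the hypergraph its own copy of the set cover instance, with one variable per set. Let $F$ state that every edge contains a vertex whose copy is covered. This formula has the form above, and its least number of true variables is the product of the two optima.

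If the 3SAT formula is satisfiable, then $h(\I^*)\le\tau\kappa+1\le2\tau\kappa$. Otherwise every $\epsilon$-feasible set costs more than $(t-2)c_0\tau\kappa\ln s$. Since $m\le|E|(1+3ts^{c_1})\le s^{c_1+2}$ and $t-2\ge1/(8\epsilon)$, the gap is at least $c\,\epsilon^{-1}\ln m$ with $c=c_0/(16(c_1+2))$.
\end{proof}

\section{Linear Cuts and a Reweighting Algorithm for FH-BLDS}\label{sec:alg}
In this section, we derive linear inequalities that hold for all feasible sets, and then use them in an approximation algorithm. We treat both versions of Problem~\ref{prob:main} at once, using the following definition.

\begin{definition}\label{def:crit}
A \emph{criterion} is a function $\Phi:\mathbb{R}^\Theta_{\ge0}\to\mathbb{R}_{\ge0}$ of one of two kinds, each with pair penalties $L_{ab}\in[0,1]$.
\begin{itemize}
\item \emph{Quadratic:} $\Phi(p)=\min_d\sum_ap_a\|f_a-d\|_2^2$ for given points $f_a$ in a Euclidean space, where $d$ ranges over their convex hull. Here $L_{ab}=\|f_a-f_b\|_2^2$.
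\item \emph{Metric:} $\Phi(p)=\min_{d\in\Theta}\sum_ap_aL_{ad}$ for a given pseudometric $L$ on $\Theta$.
\end{itemize}
The criterion is \emph{binary} if all $L_{ab}\in\{0,1\}$. For $T\subseteq[n]$, let $\Phi_T(p)=\sum_y\Phi(p\circ P^T(y))$, where $y$ ranges over the outcomes of $T$. The \emph{risk} of $T$ is $e_\Phi(T)=\Phi_T(\mu_0)$.
\end{definition}

Given a list of criteria with bounds $r_\Phi\in(0,1]$, we study the problem
\begin{equation}\label{eq:general}
\min_{\I\subseteq[n]}h(\I)\quad\text{s.t.}\quad e_\Phi(\I)\le r_\Phi\ \text{ for every $\Phi$ in the list},
\end{equation}
with the conventions of Section~\ref{sec:problem}. Let $r_{\min}=\min_\Phi r_\Phi$. FH-BLDS has one binary quadratic criterion for each $\theta$, with $f_\theta=1$, $f_a=0$ for $a\ne\theta$, and $r_\Phi=\mu_0(\theta)R_\theta$. The MAP version has one binary metric criterion, with $L_{ab}=1$ for $a\ne b$.

Fix a rational $\epsilon\in(0,1]$ and set
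\[
\gamma=\frac{\epsilon}{16},\qquad
\beta=\begin{cases}4&\text{if all criteria are quadratic},\\ 8/\gamma&\text{otherwise},\end{cases}
\qquad\eta=\frac{\gamma}{\beta}.
\]
Define pair weights, Chernoff coefficients and squared Hellinger distances by
\[
w_{ab}(p)=\frac{L_{ab}\,p_ap_b}{\|p\|_1},\qquad
\rho^\lambda_{ab}(T)=\sum_yP_a^T(y)^\lambda P_b^T(y)^{1-\lambda},\qquad
H_{ab}(T)=1-\rho^{1/2}_{ab}(T),
\]
with $w_{ab}(0)=0$. Note that $w_{ab}(p)\le L_{ab}\min\{p_a,p_b\}$. For $\lambda\in[0,1]$, the coefficient $\rho^\lambda_{ab}(T)$ lies in $(0,1]$ and is multiplicative over the sources in $T$.

\begin{lemma}\label{lem:basic}
Let $\Phi$ be a criterion in the list, $p,q\in\mathbb{R}^\Theta_{\ge0}$, and $T\subseteq T'\subseteq[n]$.

\noindent(a) $\Phi_T$ is positively homogeneous, superadditive and nondecreasing. Moreover, $\Phi_{T'}(p)\le\Phi_T(p)$ and $\Phi_T(p+q)\le\Phi_T(p)+\|q\|_1$.

\noindent(b) $\sum_{\{a,b\}}w_{ab}(p)\le\Phi(p)\le2\sum_{\{a,b\}}w_{ab}(p)$. For $a\ne b$ with $p_a+p_b>0$,
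\[
\Phi(p)\ge L_{ab}\frac{p_ap_b}{p_a+p_b}\ge\tfrac12L_{ab}\min\{p_a,p_b\}.
\]

\noindent(c) $\Phi_T(p)\ge(1-\gamma)\Phi(p)-\beta\sum_{\{a,b\}}w_{ab}(p)H_{ab}(T)$.
\end{lemma}

\begin{proof}
(a) The function $\Phi$ is a minimum of linear functions with coefficients in $[0,1]$. This gives all claims except $\Phi_{T'}\le\Phi_T$, which follows from superadditivity by summing over the outcomes of $T'\setminus T$.

(b) For a quadratic criterion, $\Phi=\sum w_{ab}$ is the usual formula for a variance. For a metric criterion, the lower bound follows from $L_{ab}\le L_{ad}+L_{bd}$, and the upper bound follows by drawing $d$ from $p/\|p\|_1$. For the last claim, set all other coordinates of $p$ to zero and apply the lower bound.

(c) We may assume $\|p\|_1=1$. Write $P_a=P^T_a(y)$ and $\bar P=\sum_ap_aP_a$. For any scalars or vectors $z_a$,
\begin{equation}\label{eq:cov}
\sum_ap_aP_az_a-\bar P\sum_ap_az_a=\sum_{\{a,b\}}p_ap_b(P_a-P_b)(z_a-z_b).
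\end{equation}
Suppose $\Phi$ is quadratic. The law of total variance, \eqref{eq:cov}, and the Cauchy--Schwarz inequality give
\begin{align*}
\Phi(p)-\Phi_T(p)&=\sum_y\frac1{\bar P}\Big\|\sum_{\{a,b\}}p_ap_b(P_a-P_b)(f_a-f_b)\Big\|_2^2\\
&\le\sum_y\frac1{\bar P}\Big(\sum_{\{a,b\}}w_{ab}(p)(\sqrt{P_a}-\sqrt{P_b})^2\Big)\Big(\sum_{\{a,b\}}p_ap_b(\sqrt{P_a}+\sqrt{P_b})^2\Big).
\end{align*}
The last factor is at most $2\bar P$, and $\sum_y(\sqrt{P_a}-\sqrt{P_b})^2=2H_{ab}(T)$. So the difference is at most $4\sum w_{ab}(p)H_{ab}(T)$.

Suppose $\Phi$ is metric. Let $d_0$ and $d(y)$ be optimal decisions for $p$ and $p\circ P^T(y)$, and put $z_a=L_{ad_0}-L_{ad(y)}$. Then $\sum_ap_az_a\le0$ and $|z_a-z_b|\le2L_{ab}$. By \eqref{eq:cov},
\[
\Phi(p)-\Phi_T(p)=\sum_y\sum_ap_aP_az_a\le\sum_{\{a,b\}}w_{ab}(p)\cdot2\sum_y|P_a-P_b|.
\]
Cauchy--Schwarz gives $2\sum_y|P_a-P_b|\le2\sqrt{8H_{ab}(T)}\le\gamma+8H_{ab}(T)/\gamma$. Now use (b).
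\end{proof}

\subsection{Cells and Their Coverage}\label{sec:cells}
The evidence needed to separate two states depends on their current odds. We therefore group the outcomes of the sources already chosen by the order of magnitude of the log-odds. This grouping is what lets us handle very small error bounds and priors. Set
\[
(K,J)=\begin{cases}
\big(4+\lceil\log(m/\eta)\rceil,\ \lceil\log\log(4/r_{\min})\rceil\big)&\text{if all criteria are binary},\\
\big(4+\lceil\log(m/(\eta r_{\min}))\rceil,\ 1\big)&\text{otherwise},
\end{cases}
\]
and
\begin{equation}\label{eq:params}
N=m^2J,\qquad Z=K+10+\lceil\log(N/\eta)\rceil,\qquad\alpha=8Z/\eta .
\end{equation}
For $a\ne b$, let $r_{ab}$ be the minimum of $1$ and the ratios $r_\Phi/L_{ab}$ over the criteria with $L_{ab}>0$. Then $L_{ab}r_{ab}\le r_\Phi$ for every criterion. By Lemma~\ref{lem:basic}(b), every feasible $T$ satisfies
\begin{equation}\label{eq:pair}
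\sum_y\min\{\mu_0(a)P^T_a(y),\mu_0(b)P^T_b(y)\}\le2r_{ab}.
\end{equation}

Fix a set $A\subseteq[n]$. From now on, $y$ denotes an outcome of $A$, and $p(y)=\mu_0\circ P^A(y)$. The number $\log p_a(y)$ is a sum of at most $nk+1$ logarithms, one for the prior and one for each signal. Round each down to a multiple of $1/(nk+1)$, and call the sum $g_a(y)$. Thus $0\le\log p_a(y)-g_a(y)\le1$.

We say that $a$ \emph{leads} $b$ at $y$ if $g_a(y)>g_b(y)$, with ties broken by a fixed order on $\Theta$. In that case, the \emph{level} of the pair at $y$ is the least integer $j\ge1$ with $g_a(y)-g_b(y)\le2^jK$. A \emph{cell} is a triple $c=(a,b,j)$ with $a\neq b$ and $j\in[J]$. We write $y\in c$ if $a$ leads $b$ at $y$ with level $j$. There are at most $N$ cells. For $y\in c$,
\begin{equation}\label{eq:odds}
\frac12\le\frac{p_a(y)}{p_b(y)}\le2^{2^jK+1},\qquad\text{and}\qquad
\frac{p_a(y)}{p_b(y)}\ge2^{2^{j-1}K-1}\ge\frac{m}{\gamma^2}\,4^{2^j}\quad\text{if }j\ge2.
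\end{equation}
The last step uses $K\ge4+\log(m/\gamma)$ and $m\ge2$.

Levels above $J$ are negligible. At such a level $p_b(y)\le2^{1-2^JK}p_a(y)$, so
\begin{equation}\label{eq:remote}
\sum_{(a,b)}\ \sum_{\substack{y:\ a\text{ leads }b\\ \text{with level}>J}}p_b(y)\le2m\,2^{-2^JK}\le\eta\,r_{\min},
\end{equation}
where we use $2^JK\ge2^J+K$ and the definitions of $K$ and $J$.

The \emph{mass} of $c=(a,b,j)$ is $\sigma_c=\sum_{y\in c}p_b(y)$. The cell is \emph{heavy} if $\sigma_c\ge64r_{ab}$, and \emph{light} otherwise. Its \emph{demand} $D_c$ is the least integer $D\ge1$ with $\sigma_c<64\cdot4^Dr_{ab}$. Light cells have $D_c=1$, and heavy cells have $\sigma_c\ge16\cdot4^{D_c}r_{ab}$. Define
\[
\lambda_c=\min\{1/2,\,D_c2^{-j}\},\qquad\Delta_c(T)=-\log\rho^{\lambda_c}_{ab}(T)=\sum_{i\in T}\Delta_c(\{i\}).
\]
The \emph{coverage vector} $u_c\in[0,1]^n$ is zero on $A$. For $i\notin A$, the entry $u_{c,i}$ is a rational upper approximation of $\min\{1,\Delta_c(\{i\})/D_c\}$, with error at most $1/n$. For every $T$ we then have
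\begin{equation}\label{eq:u}
\min\{1,\Delta_c(T\setminus A)/D_c\}\le u_c(T)\le\Delta_c(T\setminus A)/D_c+1 .
\end{equation}
Since $1-2^{-\Delta}\le\min\{1,\Delta\}$, it follows that
\begin{equation}\label{eq:light}
1-\rho_{ab}^{\lambda_c}(T\setminus A)\le u_c(T)\qquad\text{if $c$ is light}.
\end{equation}

\begin{lemma}\label{lem:cells}
Let $c=(a,b,j)$ be a cell.

\noindent(a) If $c$ is heavy, then $u_c(T)\ge1$ for every feasible $T$.

\noindent(b) If $S\subseteq[n]\setminus A$ and $u_c(S)\ge Z$, then, with $y'$ ranging over the outcomes of $S$,
\[
\sum_{y\in c}\sum_{y'}\min\{p_a(y)P^S_a(y'),\,p_b(y)P^S_b(y')\}\le\eta\,r_{ab}/N .
\]

\noindent(c) Suppose $c$ is light, $j\ge2$, and $\Phi$ has $L_{ab}=1$. For all $y\in c$ and $T\subseteq[n]\setminus A$,
\[
\Phi_T\Big(p_b(y)\one_b+\frac\gamma mp_a(y)\one_a\Big)\ge p_b(y)\big(1-\gamma-4u_c(T)\big).
\]
\end{lemma}

\begin{proof}
Write $D=D_c$ and $\lambda=\lambda_c$.

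(a) Let $P_a,P_b$ be the laws of the outcome of $T\setminus A$. Put $\kappa=1/2$ if $j=1$ and $\kappa=4^{2^j}$ otherwise, and let $o=\sum\min\{\kappa P_a,P_b\}$. The set $A\cup T$ is feasible, so \eqref{eq:pair} and \eqref{eq:odds} give $\sigma_co\le2r_{ab}$. Hence $o\le4^{-D}/8$. Applying H\"older's inequality on the event $E=\{\kappa P_a\le P_b\}$ and on its complement,
\[
\rho^\lambda_{ab}(T\setminus A)\le P_a(E)^\lambda+P_b(E^c)^{1-\lambda}\le(o/\kappa)^\lambda+o^{1/2}.
\]
The second term is at most $2^{-D-1}$. If $\lambda=1/2$, the first is at most $(2o)^{1/2}\le2^{-D-1}$. If $\lambda<1/2$, then $j\ge2$ and the first is at most $\kappa^{-\lambda}=4^{-D}\le2^{-D-1}$. Thus $\Delta_c(T\setminus A)\ge D$, and \eqref{eq:u} applies.

(b) By \eqref{eq:u}, $\Delta_c(S)\ge D(Z-1)$. Using $\min\{X,Y\}\le X^\lambda Y^{1-\lambda}$ and \eqref{eq:odds}, we bound the sum by
\[
\sigma_c\,2^{\lambda(2^jK+1)}\,2^{-\Delta_c(S)}\le64\cdot4^Dr_{ab}\,2^{DK+1-D(Z-1)}\le r_{ab}\,2^{D(K+10-Z)}\le\eta\,r_{ab}/N .
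\]

(c) Here $\lambda=2^{-j}$. Let $\kappa=\gamma p_a(y)/(mp_b(y))$, so that $\kappa\ge4^{1/\lambda}/\gamma$ by \eqref{eq:odds}. Let $P_a,P_b$ be the laws of the outcome of $T$. By Lemma~\ref{lem:basic}(b), the left-hand side is at least
\[
p_b(y)\sum\frac{\kappa P_aP_b}{\kappa P_a+P_b}=p_b(y)\Big(1-\sum\frac{P_b^2}{\kappa P_a+P_b}\Big).
\]
Let $G=\lambda P_a+(1-\lambda)P_b-P_a^\lambda P_b^{1-\lambda}$, which is nonnegative. Where $P_b\le4^{1/\lambda}P_a$, the last summand is at most $\gamma P_b$. Elsewhere $P_a^\lambda P_b^{1-\lambda}\le P_b/4$, so the summand is at most $P_b\le4G$. Finally, $\sum G=1-\rho^\lambda_{ab}(T)\le u_c(T)$ by \eqref{eq:light}.
\end{proof}

\subsection{A Linear Inequality for the Bayes Risk}
Lemma~\ref{lem:cells}(a) handles a cell that by itself causes too much error. The harder case is that many light cells do so together.

Let $S\subseteq[n]\setminus A$, let $\cO$ be a set of light cells, and fix a criterion $\Phi$. Call a state $b$ \emph{masked} at $y$ if $y\in(a,b,j)$ for some cell $(a,b,j)\in\cO$ with $j\ge2$ and $L_{ab}=1$. Let $a(b,y)$ be the first such $a$. Let $q(y)$ be the vector $p(y)$ with its masked coordinates set to zero. For $c=(a,b,j)\in\cO$, define
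\begin{equation}\label{eq:W}
W_c=\begin{cases}
\displaystyle\sum_{y\in c}\sum_{y'}w_{ab}\big(q(y)\circ P^S(y')\big)&\text{if }j=1,\\[3ex]
\displaystyle\sum_{y\in c:\ b\text{ masked},\ a(b,y)=a}p_b(y)&\text{if }j\ge2,
\end{cases}
\end{equation}
where $y'$ ranges over the outcomes of $S$.

\begin{lemma}\label{lem:cut}
Suppose that $u_c(S)\ge Z$ for every cell $c\notin\cO$, and that $e_\Phi(A\cup S)>(1+\epsilon/2)r_\Phi$. Then every feasible set $T$ satisfies
\[
\sum_{c\in\cO}W_c\,u_c(T)>\eta\Big(r_\Phi+\sum_{c\in\cO}W_c\Big).
\]
\end{lemma}

\begin{proof}
Write $r=r_\Phi$ and $T'=T\setminus A$. Let $\cO_1$ consist of the cells of $\cO$ with level $1$, and let $\cO_2=\cO\setminus\cO_1$. Put
\[
U=\sum_y\ \sum_{b\text{ masked at }y}p_b(y),\qquad V=\sum_y\Phi_S(q(y)).
\]
Then $\sum_{\cO_2}W_c=U$, and $\sum_{\cO_1}W_c\le V$ by Lemma~\ref{lem:basic}(b). By Lemma~\ref{lem:basic}(a),
\begin{equation}\label{eq:X}
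U+V\ge\sum_y\Phi_S(p(y))=e_\Phi(A\cup S)>(1+8\gamma)r .
\end{equation}

\emph{Splitting off the masked states.} For $b$ masked at $y$, with $a=a(b,y)$, let $q^b(y)=p_b(y)\one_b+\frac\gamma mp_a(y)\one_a$. There are at most $m$ masked states, so $q(y)+\sum_bq^b(y)\le(1+\gamma)p(y)$ in every coordinate. Since $A\cup T$ is feasible, Lemma~\ref{lem:basic}(a) gives
\begin{equation}\label{eq:split}
(1+\gamma)r\ge(1+\gamma)\sum_y\Phi_{T'}(p(y))\ge\sum_y\Phi_{T'}(q(y))+\sum_y\sum_b\Phi_{T'}(q^b(y)).
\end{equation}
By Lemma~\ref{lem:cells}(c) and $\beta\ge4$,
\begin{equation}\label{eq:masked}
\sum_y\sum_b\Phi_{T'}(q^b(y))\ge(1-\gamma)U-\beta\sum_{c\in\cO_2}W_cu_c(T).
\end{equation}

\emph{The remaining states.} Let $T''=T'\setminus S$. We have
\[
\Phi_{T'}(q(y))\ge\Phi_{S\cup T'}(q(y))=\sum_{y'}\Phi_{T''}\big(q(y)\circ P^S(y')\big).
\]
Lemma~\ref{lem:basic}(c) then yields
\begin{equation}\label{eq:rest}
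\sum_y\Phi_{T'}(q(y))\ge(1-\gamma)V-\beta\sum_y\sum_{\{a,b\}}\sum_{y'}w_{ab}\big(q(y)\circ P^S(y')\big)H_{ab}(T'').
\end{equation}
For each $y$, name each pair so that $a$ leads $b$. The terms of the triple sum fall into four groups.
\begin{itemize}
\item The pair lies in a cell $c\in\cO_1$. Then $\lambda_c=1/2$, so $H_{ab}(T'')\le u_c(T)$ by \eqref{eq:light}. These terms total at most $\sum_{\cO_1}W_cu_c(T)$.
\item The pair lies in a cell of $\cO_2$. Then $J\ge2$, so $\Phi$ is binary. Either $L_{ab}=0$ or $b$ is masked at $y$, and the term vanishes in both cases.
\item The pair lies in a cell outside $\cO$. By Lemma~\ref{lem:cells}(b), $H_{ab}\le1$, and $L_{ab}r_{ab}\le r$, these terms total at most $\eta r$.
\item The level exceeds $J$. By \eqref{eq:remote}, these terms total at most $\eta r$.
\end{itemize}
Combining these bounds with \eqref{eq:split}--\eqref{eq:rest} and $\beta\eta=\gamma$, we obtain
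\[
\beta\sum_{c\in\cO}W_cu_c(T)\ge(1-\gamma)(U+V)-(1+3\gamma)r .
\]
Since $\gamma\le1/16$, \eqref{eq:X} gives $(1-2\gamma)(U+V)>(1+4\gamma)r$. The right-hand side above therefore exceeds $\gamma(U+V+r)$, which is at least $\gamma(\sum_{\cO}W_c+r)$. Dividing by $\beta$ completes the proof.
\end{proof}

The quantities above are sums over exponentially many outcomes, and they may be exponentially small. They can nevertheless be estimated efficiently. Below, \emph{polynomial} means polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$, where $\delta$ is the permitted failure probability.

\begin{lemma}\label{lem:compute}
Given $A$, all masses, demands and coverage vectors can be computed in polynomial time. In polynomial time and with probability at least $1-\delta$, one can also compute

\noindent(a) for any $\I$ and $\Phi$, a number $\hat e\in[e_\Phi(\I),(1+\epsilon/4)e_\Phi(\I)]$;

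\noindent(b) for $c\in\cO$, numbers $\hat W_c\in[W_c,\,W_c+r_\Phi/N]$.
\end{lemma}

\begin{proof}
Fix $(a,b)$. Under $P^A_b$, the variable $(nk+1)(g_a-g_b)$ is a constant plus a sum of at most $nk$ independent integers. All of these have polynomial magnitude, because the logarithm of a positive rational is bounded in absolute value by its bit length. Dynamic programming over the partial sums gives the exact law of this variable. Tracing the table backwards samples $y$ from $P_b^A$ conditioned on any set of values of the variable. So we can compute $\sigma_c$ and $D_c$, and sample $y\in c$ with probability $p_b(y)/\sigma_c$ when $\sigma_c>0$. The same holds for the event that $a$ leads $b$. The coverage vectors require only evaluating
\[
\Delta_c(\{i\})=-k\log\sum_{s\in\Omega_i}\ell_i(s|a)^{\lambda_c}\ell_i(s|b)^{1-\lambda_c}
\]
to additive precision $1/(2n)$.

(a) Apply the above with $A=\I$, and let $\psi(y)=\sum_{(a,b):\,a\text{ leads }b\text{ at }y}L_{ab}\,p_b(y)$. If all penalties vanish, the risk is $0$. Otherwise we can compute $\sum_y\psi(y)$ and sample $y$ in proportion to $\psi(y)$, by first choosing the ordered pair. When $a$ leads $b$, we have $\min\{p_a,p_b\}\le p_b\le2\min\{p_a,p_b\}$. Lemma~\ref{lem:basic}(b) therefore shows that $\Phi(p(y))/\psi(y)\in[1/(2m^2),2]$. This ratio is exactly computable, and its mean is $e_\Phi(\I)/\sum_y\psi(y)$. By Hoeffding's inequality, polynomially many samples estimate the mean to relative error $\epsilon/10$. Dividing the resulting estimate of $e_\Phi(\I)$ by $1-\epsilon/10$ gives $\hat e$.

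(b) If $\sigma_c=0$, then $W_c=0$. Otherwise, sample $y\in c$ as above and $y'$ from $P^S_b$. If $j=1$, let $Y=w_{ab}(q(y)\circ P^S(y'))/(p_b(y)P^S_b(y'))$. If $j\ge2$, let $Y$ indicate that $b$ is masked at $y$ with $a(b,y)=a$. In both cases $Y$ is computable, $0\le Y\le L_{ab}$, and $W_c=\E[\sigma_cY]$. As $c$ is light, $\sigma_cY\le64r_{ab}L_{ab}\le64r_\Phi$. Hence $O(N^2\log(N/\delta))$ samples estimate $W_c$ to within $r_\Phi/(2N)$. Adding $r_\Phi/(2N)$ gives $\hat W_c$.
\end{proof}

\subsection{The Reweighting Algorithm}
A \emph{cut} for $x\in\mathbb{R}^n_{\ge0}$ is a vector $v\in\mathbb{R}^n_{\ge0}$ with $v\cdot x<1$ and $v(T)\ge1$ for every feasible $T$. Algorithm~\ref{alg:round} either rounds $x$ or finds a cut for it.

\begin{algorithm}[ht]
\caption{\textsc{RoundOrCut}}\label{alg:round}
\textbf{Input:} $x\in\mathbb{R}^n_{\ge0}$\\
\textbf{Output:} a set of sources, or a cut for $x$
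\begin{algorithmic}[1]
\State $A\gets\{i:\alpha x_i\ge1\}$; form the cells of $A$; $\cO\gets\{c:u_c\cdot x<\eta\}$
\If{$\cO$ contains a heavy cell $c$} \textbf{return} the cut $u_c$\EndIf
\Repeat
\State draw $S$ by including each $i\notin A$ independently with probability $\alpha x_i$
\Until{$h(A\cup S)\le4\alpha\,(h\cdot x)$ and $u_c(S)\ge Z$ for all $c\notin\cO$}
\For{each criterion $\Phi$}
\State compute the estimate $\hat e$ of $e_\Phi(A\cup S)$
\If{$\hat e>(1+\epsilon)r_\Phi$}
\State compute the $\hat W_c$ and \textbf{return} the cut $v=\sum_{c\in\cO}\hat W_cu_c\big/\big(\eta\sum_{c\in\cO}\hat W_c\big)$
\EndIf
\EndFor
\State \textbf{return} the set $A\cup S$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:round}
With probability at least $1-\delta$, Algorithm~\ref{alg:round} stops in polynomial time and returns either a cut for $x$ or an $\epsilon$-feasible set of cost at most $4\alpha\,(h\cdot x)$.
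\end{lemma}

\begin{proof}
If $c\in\cO$ is heavy, then $u_c$ is a cut by Lemma~\ref{lem:cells}(a) and $\eta<1$. So suppose that all cells in $\cO$ are light.

We have $\E[h(A\cup S)]\le\alpha\,(h\cdot x)$, so the cost condition fails with probability at most $1/4$. For $c\notin\cO$, the variable $u_c(S)$ is a sum of independent terms in $[0,1]$, with mean at least $\alpha\eta=8Z$. By the Chernoff bound, it is below $Z$ with probability at most $e^{-Z}\le1/(4N)$. Each draw of $S$ thus succeeds with probability at least $1/2$, and $O(\log(1/\delta))$ draws suffice.

By Lemma~\ref{lem:compute} and a union bound, we may assume that all estimates are accurate. A returned set is $\epsilon$-feasible, because $\hat e\ge e_\Phi(A\cup S)$ for each $\Phi$. If instead $\hat e>(1+\epsilon)r_\Phi$ for some $\Phi$, then
\[
e_\Phi(A\cup S)>\frac{1+\epsilon}{1+\epsilon/4}\,r_\Phi\ge(1+\epsilon/2)r_\Phi .
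\]
Lemma~\ref{lem:cut} shows that every feasible $T$ satisfies
\[
\sum_{c\in\cO}\hat W_cu_c(T)>\eta\Big(r_\Phi+\sum_{c\in\cO}W_c\Big)\ge\eta\sum_{c\in\cO}\hat W_c .
\]
A feasible set exists, so some $\hat W_c$ is positive and $v$ is well defined. The display gives $v(T)\ge1$, and the definition of $\cO$ gives $v\cdot x<1$.
\end{proof}

Algorithm~\ref{alg:main} guesses the optimal cost and uses the cuts to move weight towards an optimal solution.

\begin{algorithm}[ht]
\caption{Reweighting Algorithm for FH-BLDS}\label{alg:main}
\textbf{Input:} an instance of \eqref{eq:general}, $\epsilon\in(0,1]$\\
\textbf{Output:} a set $\I$ of sources
\begin{algorithmic}[1]
\If{\textsc{RoundOrCut}$(0)$ returns a set} \textbf{return} that set\EndIf
\For{$B=h_{\min},2h_{\min},4h_{\min},\dots$ up to $2h([n])$, where $h_{\min}=\min_ih_i$}
\State $\nu_i\gets1$ and $\tilde h_i\gets h_i+B/n$ for all $i$
\For{$\lfloor11n\ln n\rfloor+1$ rounds}
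\State $x_i\gets4B\nu_i/(\tilde h_i\|\nu\|_1)$ for all $i$
\If{\textsc{RoundOrCut}$(x)$ returns a set} \textbf{return} that set\EndIf
\State with $v$ the returned cut, $\nu_i\gets\nu_i\big(1+B\min\{1,v_i\}/(n\tilde h_i)\big)$ for all $i$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Consider a feasible instance of \eqref{eq:general}, and let
\[
\Lambda=\begin{cases}\log(m/\epsilon)+\log\log\log(16/r_{\min})&\text{if all criteria are binary},\\ \log(m/\epsilon)+\log(1/r_{\min})&\text{otherwise}.\end{cases}
\]
With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns in polynomial time an $\epsilon$-feasible set $\I$ with $h(\I)\le32\alpha\,h(\I^*)$. Here $\alpha=O(\Lambda/\epsilon)$ if all criteria are quadratic, and $\alpha=O(\Lambda/\epsilon^2)$ in general.
\end{theorem}

\begin{proof}
The bounds on $\alpha$ follow from \eqref{eq:params}, since $\eta=\epsilon/64$ if all criteria are quadratic and $\eta=\epsilon^2/2048$ otherwise. The algorithm makes polynomially many calls to \textsc{RoundOrCut}. We divide $\delta$ among them, and assume that all behave as in Lemma~\ref{lem:round}. A cut depends on $x$ only through $A$, $\cO$ and $S$, so its bit length has a fixed polynomial bound. Hence the weights $\nu_i$ also have polynomial bit length.

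A set returned in line 1 has cost $0$. If $\I^*=\emptyset$, then no cut exists, so line 1 does return a set. Suppose now that $\I^*\ne\emptyset$. Since $h\cdot x\le4B$, a set returned for the guess $B$ costs at most $16\alpha B$. Some guess satisfies $h(\I^*)\le B<2h(\I^*)$. It suffices to show that the algorithm returns a set if it reaches this guess.

Suppose that the first $\tau$ rounds for this guess all produce cuts. In one such round, put $\bar v_i=\min\{1,v_i\}$ and $s_i=B\bar v_i/(n\tilde h_i)\in[0,1]$. Then $\bar v\cdot x<1$ and $\bar v(\I^*)\ge1$. The total weight grows by
\[
\sum_i\nu_is_i=\frac{\|\nu\|_1}{4n}\,(\bar v\cdot x)\le\frac{\|\nu\|_1}{4n}.
\]
After $\tau$ rounds, we therefore have $\ln\nu_i\le\ln n+\tau/(4n)$ for all $i$. On the other hand, $\ln(1+s_i)\ge s_i\ln2$, so each round increases $\sum_{i\in\I^*}\tilde h_i\ln\nu_i$ by at least $(B/n)\ln2$. As $\tilde h(\I^*)\le2B$,
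\[
\tau\,\frac Bn\ln2\le2B\Big(\ln n+\frac{\tau}{4n}\Big).
\]
This gives $\tau\le2n\ln n/(\ln2-1/2)\le11n\ln n$. So one of the rounds returns a set.
\end{proof}

\begin{corollary}\label{cor:main}
For every $\epsilon\in(0,1]$, an $(\epsilon,\varrho)$-approximation can be found in randomized polynomial time, where

\noindent(a) for FH-BLDS, $\displaystyle\varrho=O\Big(\frac1\epsilon\Big(\log\frac m\epsilon+\log\log\log\frac{16}{\min_\theta\mu_0(\theta)R_\theta}\Big)\Big)$;

\noindent(b) for the MAP version, $\displaystyle\varrho=O\Big(\frac1{\epsilon^2}\Big(\log\frac m\epsilon+\log\log\log\frac{16}{R}\Big)\Big)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the binary criteria described after \eqref{eq:general}.
\end{proof}

\subsection{Interpretation of Performance Bounds}
The triple logarithm in Corollary~\ref{cor:main} is $O(\log m)$ whenever $r_{\min}\ge2^{-2^m}$. This range contains every instance whose description has fewer than $2^m$ bits, and it contains the hard instances of Theorem~\ref{thm:hard}. Within it, for each fixed $\epsilon$ and large $m$, the best polynomial-time ratio for FH-BLDS is
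\[
\Theta\big(\epsilon^{-1}\log m\big)
\]
unless $\mathrm{NP}\subseteq\mathrm{BPP}$, with implied constants independent of $\epsilon$. For the MAP version, it is $\Theta(\log m)$ for each fixed $\epsilon$. No ratio depends on $k$, on $n$, on the costs, or on how close the likelihoods are to each other or to zero.

The factor $1/\epsilon$ is specific to finite horizons. Under a uniform prior, the steady-state constraints only bound the numbers of observationally equivalent states. The greedy method of \cite{YMS,Wolsey} meets such integer constraints exactly, with ratio $O(\log m)$. Theorem~\ref{thm:hard} rules this out at horizon one, under the same prior.

\begin{remark}
No constraint needs to be relaxed if errors have a price. Consider minimizing $h(\I)+Ce^k_{\MAP}(\I)$ for a given $C>0$. Let $R_0=\min\{h_{\min}/C,\,1-\max_\theta\mu_0(\theta)\}$, so that the optimal value is at least $CR_0$. Run Algorithm~\ref{alg:main} with $\epsilon=1$ and $R=1,\frac12,\frac14,\dots$, down to the first value that is at most $R_0$. Discard the runs that return no set. With high probability, every returned set has error at most $2R$, whether or not that instance was feasible. Keep the one that minimizes $h(\I)+2CR$. If $\I^\circ$ is optimal, some run has $e^k_{\MAP}(\I^\circ)\le R\le2\max\{e^k_{\MAP}(\I^\circ),R_0\}$. The result is therefore an ordinary approximation algorithm with ratio $O(\log m+\log\log\log(32/R_0))$.
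\end{remark}

\section{Conclusion}
We studied the selection of data sources for a Bayesian learner that has a finite number of observations. We showed that meeting every error bound up to a factor $1+\epsilon$ is possible in polynomial time at $\Theta(\epsilon^{-1}\log m)$ times the optimal cost, and that doing better is NP-hard. The algorithm rests on linear inequalities for the Bayes risk and needs neither submodularity nor well-separated likelihoods. It also gives a logarithmic guarantee for the Bayes error probability.

Two questions remain open. We do not know the right dependence on $\epsilon$ for the MAP version, or whether the triple logarithm is needed for doubly exponentially small bounds. We have not optimized the constants, and we make no claim about empirical performance.

\section{Appendix}
\subsection{Extension to Correlated Sources}
Suppose the learner cares only about a label $\phi(\theta)$, and the rest of $\theta$ is a latent variable that stays fixed over time. Given the label, the signals then follow a mixture of product distributions, so they may be correlated across sources and time. This is the observation model that \cite{CHK} uses for sequential selection.

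The probability of deciding on a wrong label is the risk of the metric criterion with $L_{ab}=1$ if $\phi(a)\ne\phi(b)$, and $L_{ab}=0$ otherwise. The analogue of \eqref{eq:err} for a label, multiplied by the prior probability of that label, is the risk of the quadratic criterion in which $f$ is the indicator of the label. All these criteria are binary. By Theorem~\ref{thm:main}, both bounds of Corollary~\ref{cor:main} therefore hold in this model, with $m$ equal to the total number of mixture components and the minimum in (a) taken over labels.

\subsection{Arbitrary Losses}
Theorem~\ref{thm:main} covers squared-error and metric losses. Some restriction on the loss is necessary, even if the risk bound may be greatly exceeded.

\begin{theorem}
Fix $\xi\in(0,1)$. Consider minimizing $h(\I)$ subject to a bound $r$ on the Bayes risk for a given loss matrix, with entries in $\{0,1\}$ indexed by states and decisions. It is NP-hard to find a set with risk at most $2^mr$ and cost at most $2^{(\log m)^{1-\xi}}h(\I^*)$.
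\end{theorem}

\begin{proof}
Take a formula $\bigwedge_g\bigvee_{j\in[t]}\bigwedge_{i\in U_{g,j}}x_i$ with $t\ge2$. Use horizon one, unit costs, and a uniform prior on states $\theta_g$ and $\theta_{g,j,i}$, where $i\in U_{g,j}$. Source $0$ outputs $g$. Source $i$ outputs the name of the state if it has the form $\theta_{g,j,i}$, and outputs $0$ otherwise. The decisions are the pairs $(g,j)$. Decision $(g,j)$ has loss $0$ in the states $\theta_g$ and $\theta_{g,j',i}$ with $j'\ne j$, and loss $1$ elsewhere.

Suppose $0\in\I$. If a source names the state, some decision has zero loss, because $t\ge2$. Otherwise the consistent states are $\theta_g$ and the $\theta_{g,j,i}$ with $i\notin\I$, for the observed $g$. Decision $(g,j)$ has zero loss in all of them exactly when $U_{g,j}\subseteq\I$. So the risk is $0$ if $\I$ satisfies the formula, and at least $1/m$ if it does not. The latter bound also holds when $0\notin\I$.

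Perturb by $r=2^{-m-1}/m$ as in the proof of Theorem~\ref{thm:hard}. A satisfying assignment together with source $0$ then has risk at most $r$. Any set that does not satisfy the formula has risk at least $1/m-r>2^mr$. The claim follows from (H3), as in Theorem~\ref{thm:hard}(b).
\end{proof}

\end{document}
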